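# Boosting with Confidence-rated Predictions Beyond the Product Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire and Singer proved that AdaBoost with real-valued weak hypotheses makes at most $m\prod_t Z_t$ mistakes on $m$ training examples. We give a boosting algorithm whose bound has essentially the same product, but with a term subtracted. The weak hypotheses may have arbitrary range and structure.

As a consequence, we determine the number of rounds needed for zero training error, including the leading constant. If each $Z_t$ is at most $1-\eta$, the optimal number is $(L+O(\ln(2+L)))/\ln\frac1{1-\eta}$, where $L=\ln(1+\eta m)$. AdaBoost can require $\ln m-O(1)$ in place of $L$. We also find the leading constant for binary weak hypotheses, and show that for small $\eta$ the improvement needs no advance knowledge of $\eta$.

**Keywords:** Boosting algorithms, confidence-rated predictions, training error, round complexity

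## 1. Introduction

A boosting algorithm calls a weak learner on a sequence of distributions over a training set and combines the hypotheses it receives. In the framework of Schapire and Singer (1999), these hypotheses are real-valued. The quality of the $t$-th one is its exponential loss $Z_t$ under the distribution on which it was trained. Their main theorem bounds the number of training mistakes of AdaBoost by $m\prod_tZ_t$. Thus, if every $Z_t\le1-\eta$, the mistakes disappear after about $(\ln m)/\eta$ rounds. In this paper, we ask whether weak hypotheses of the same quality can be put to better use.

For binary hypotheses with correlation $r$, so that $\eta\approx r^2/2$, much is known. Freund's (1995) boost-by-majority algorithm replaces the product by a binomial tail. This changes $\ln m$ to $\ln m-\frac12\ln\ln m+O(1)$ in the number of rounds. Order $(\ln m)/r^2$ rounds are necessary when $m$ is large enough relative to $1/r$ (Freund, 1995; Klein & Young, 1999). Grønlund, Larsen and Mathiasen (2019) showed that the final vote can be pruned to $O(\ln(2+r^2m)/r^2)$ hypotheses, and that this order is optimal for approximating the best margin. Their algorithm still calls the weak learner on the order of $(\ln m)/r^2$ times before pruning. Fewer calls suffice under structural assumptions and with other combining rules (Alon, Gonen, Hazan, & Moran, 2021; Prairie & Tan, 2026). We make no such assumptions, and our final hypothesis is an ordinary weighted vote.

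Our main result is a mistake bound of the form
$$e^{3/2}(m+k)\prod_tZ_t^{1-\varepsilon}-k,$$
where $k$ can be of order $\varepsilon^4/\eta$ when $Z_t=1-\eta$. The training error therefore vanishes when the product reaches roughly $1/(\eta m)$, well before it reaches $1/m$. It matters that the exponent is close to one. If $\eta=m^{-a}$ with $0<a<1$, we use a fraction $1-a+o(1)$ of the rounds that AdaBoost needs, and we prove that this fraction is optimal. A bound with an unspecified constant in the exponent could not show such a gain. If $\eta$ is of order $1/m$, we save a factor of order $\ln m$.

The algorithm builds on totally corrective boosting (Kivinen & Warmuth, 1999; Warmuth, Liao, & Rätsch, 2006). It averages totally corrective distributions over Gaussian perturbations of the initial weights. Averaging perturbed optimizers is an established idea in online learning (Abernethy, Lee, Sinha, & Tewari, 2014) and in chasing nested convex sets (Bubeck, Klartag, Lee, Li, & Sellke, 2020). Martínez-Rubio and Guzmán (2026) recently combined it with regularization for convex optimization. What we add is a rule for centering the perturbation, and an analysis showing that almost all of the progress $\ln(1/Z_t)$ is retained even for unbounded predictions.

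We first describe the algorithm and its bound, and then analyze a single round. Next we turn to the number of rounds and to lower bounds. We close with extensions to margins and multi-label problems. Throughout, the cost we count is the number of calls to the weak learner.

## 2. A Perturbed Boosting Algorithm and Its Analysis

Let $(x_1,y_1),\ldots,(x_m,y_m)$ be training examples with $y_i\in\{-1,+1\}$. A real-valued function $f$ makes a *mistake* on example $i$ if $y_if(x_i)\le0$. Products and functions of vectors in $\mathbb R^m$ are taken coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $z_+=\max\{z,0\}$. All constants hidden by asymptotic notation are absolute.

Let $\mathcal P$ be the set of distributions on $\{1,\ldots,m\}$, and let $\operatorname{Ent}$ denote Shannon entropy. For a nonempty closed convex set $K\subseteq\mathcal P$ and $w\in\mathbb R^m$, define
$$F_K(w)=\max_{p\in K}\{\langle p,w\rangle+\operatorname{Ent}(p)\}.$$
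The maximizer $p_K(w)$ is unique and is the gradient of $F_K$ at $w$. If $K=\{p\in\mathcal P:\langle p,u_t\rangle\le0\text{ for }t\le T\}$, the minimax theorem gives
$$F_K(w)=\inf_{a_1,\ldots,a_T\ge0}\ln\sum_i\exp\Big(w_i-\sum_ta_tu_t(i)\Big).\tag{1}$$
The right side is $-\infty$ when $K$ is empty. Thus $F_K(w)$ is the logarithm of the best exponential loss attainable from initial weights $e^w$.

For nonnegative vectors, let $\mathrm{RE}(p\|q)=\sum_i(p_i\ln(p_i/q_i)-p_i+q_i)$. We use the Pythagorean inequality of Csiszár (1975) in the form
$$\langle p,w\rangle+\operatorname{Ent}(p)\le F_K(w)-\mathrm{RE}(p\|p_K(w))\qquad(p\in K).\tag{2}$$
We also use two standard inequalities, both of which hold term by term:
$$\mathrm{RE}(p\|q)\ge\langle p,a\rangle-\langle q,e^a-1\rangle\quad(a\in\mathbb R^m),\qquad \mathrm{RE}(p\|q)\ge\|\sqrt p-\sqrt q\|^2.\tag{3}$$

Fix $k>0$, and let $g$ be a standard Gaussian vector in $\mathbb R^m$. Our potential is
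$$\Phi(K)=\max_{c\in\mathbb R^m}\Big\{\mathrm E\,F_K(c+g)-\frac1k\|e^{c/2}-1\|^2\Big\}.\tag{4}$$
Raising a negative coordinate of $c$ to zero increases the objective. On $c\ge0$, the objective tends to $-\infty$ as $\|c\|\to\infty$. So a maximizer $c\ge0$ exists, and we call it a *center* of $K$. The gradient vanishes at a center, so the distribution $D=\mathrm E\,p_K(c+g)$ satisfies
$$kD=e^c-e^{c/2}.\tag{5}$$
This is the distribution we give to the weak learner. The algorithm is shown in Figure 1.

---

Given: $(x_1,y_1),\ldots,(x_m,y_m)$ and $k>0$. Set $K_0=\mathcal P$.

For $t=1,\ldots,T$:

- Find a center $c$ of $K_{t-1}$ and set $D_t=\mathrm E\,p_{K_{t-1}}(c+g)$.
- Call the weak learner on $D_t$, receive a real-valued $h_t$, and pick $\alpha_t\in\mathbb R$.
- Set $u_t(i)=\alpha_ty_ih_t(x_i)$ and $Z_t=\sum_iD_t(i)e^{-u_t(i)}$.
- Set $K_t=\{p\in K_{t-1}:\langle p,u_t\rangle\le0\}$. If $K_t$ is empty, stop with $T=t$.

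Let $M$ be the infimum of $\sum_i\exp(-\sum_ta_tu_t(i))$ over $a\ge0$. Choose $a\ge0$ making this sum less than $\lfloor M\rfloor+1$.

Output the sign of $f=\sum_ta_t\alpha_th_t$.

---

*Figure 1.* Perturbed totally corrective boosting.

The quantity $Z_t$ is the criterion of Schapire and Singer. Their rules for choosing $\alpha_t$ and for designing weak learners can therefore be used unchanged.

**THEOREM 1** *There is an absolute constant $\kappa\in(0,1)$ with the following property. For all $k\ge1$, all $0<\varepsilon<1$ and arbitrary real-valued weak hypotheses, the number of training mistakes of the function $f$ in Figure 1 is at most*
$$\left(e^{3/2}(m+k)\prod_{t=1}^T\max\Big\{Z_t,\;1-\frac{\kappa\varepsilon^4}{k}\Big\}^{1-\varepsilon}-\;k\right)_+.$$

The proof rests on two lemmas, both valid for every $k>0$. The first supplies the subtracted term: a nonempty set cannot have potential much below $\ln k$.

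**LEMMA 1** *For every nonempty closed convex $K\subseteq\mathcal P$,*
$$\ln\big(k+e^{F_K(0)}\big)-1\le\Phi(K)\le\ln(m+k)+\tfrac12.$$

**Proof:** For the lower bound, let $p=p_K(0)$ and take $e^c=1+kp$ in Eq. (4). The penalty is at most $1$, because $(\sqrt{1+z}-1)^2\le z$ for $z\ge0$. By convexity of $z\mapsto\ln(k+e^z)$,
$$\mathrm E\,F_K(c+g)\ge\langle p,c\rangle+\operatorname{Ent}(p)=\sum_{i:p_i>0}p_i\ln(k+1/p_i)\ge\ln\big(k+e^{\operatorname{Ent}(p)}\big).$$

For the upper bound, take any $c$ and put $b=\|e^{c/2}-1\|$. Since $F_K(w)\le\ln\sum_ie^{w_i}$, Jensen's inequality gives $\mathrm E\,F_K(c+g)\le\frac12+\ln\sum_ie^{c_i}$. Finally,
$$\sum_ie^{c_i}\le(\sqrt m+b)^2\le(m+k)(1+b^2/k)\le(m+k)e^{b^2/k}.\qquad\blacksquare$$

The second lemma says that the potential falls almost as fast as the logarithm of AdaBoost's loss. We prove it in Section 3.3.

**LEMMA 2** *There is an absolute constant $C$ such that, if $K_t$ is nonempty and $Z_t\le1-\eta$ with $\eta>0$, then*
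$$\Phi(K_{t-1})-\Phi(K_t)\ge\big(1-C(k\eta)^{1/4}\big)\eta.$$

**Proof of Theorem 1:** Each mistake contributes at least $1$ to the exponential loss, so $f$ makes at most $M$ mistakes. If $K_T$ is empty, then $M=0$ by Eq. (1). Otherwise $M=e^{F_{K_T}(0)}$, and Lemma 1 gives
$$M+k\le e^{3/2}(m+k)\exp\Big(-\sum_t\Delta_t\Big),\qquad\Delta_t=\Phi(K_{t-1})-\Phi(K_t)\ge0.\tag{6}$$
Let $z_t$ be the maximum appearing in the theorem. It suffices to show that $\Delta_t\ge(1-\varepsilon)\ln(1/z_t)$. This is clear if $z_t\ge1$. Otherwise apply Lemma 2 with $\eta=1-z_t\le\kappa\varepsilon^4/k$. Since $\eta\ge z_t\ln(1/z_t)$ and $k\ge1$,
$$\Delta_t\ge(1-C\kappa^{1/4}\varepsilon)(1-\kappa\varepsilon)\ln(1/z_t)\ge(1-\varepsilon)\ln(1/z_t)$$
for a small enough $\kappa$. ■

## 3. Progress on a Single Round

Fix $t$, and write $K=K_{t-1}$, $K'=K_t\ne\emptyset$, $D=D_t$, $u=u_t$ and $\Delta=\Delta_t$. Let $c$ be the center used for $K$, let $c+d$ be a center of $K'$, and put $s=\|d\|$. We abbreviate $p(g)=p_K(c+g)$ and $p'(g)=p_{K'}(c+g)$.

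If the center stayed fixed, Jensen's inequality would give $\Delta\ge\ln(1/Z_t)$. Our task is to show that moving the center undoes little of this progress.

### 3.1. An identity for the decrease

Define
$$\begin{aligned}
\beta&=\sum_ie^{c_i/2}(e^{d_i/2}-1)^2,\\
B(g)&=F_K(c+g)+\langle p(g),e^d-1\rangle-F_K(c+g+d),\\
P(g)&=F_K(c+g)-F_{K'}(c+g).
\end{aligned}$$
By Eq. (5), moving from $c$ to $c+d$ increases the penalty in Eq. (4) by exactly $\langle D,e^d-1\rangle+\beta/k$. Hence
$$\Delta=\beta/k+\mathrm E\,G(g),\qquad\text{where }G(g)=B(g)+P(g+d).\tag{7}$$

For $q\in K$, Eq. (2) at $w=c+g$ can be rewritten as
$$\langle q,c+g+d\rangle+\operatorname{Ent}(q)\le F_K(c+g)+\langle p(g),e^d-1\rangle-\mathrm{RE}(q\|p(g)e^d).$$
Taking $q=p(g+d)$ and $q=p'(g+d)$ gives the first two inequalities below. The third is Eq. (2) itself.
$$\begin{aligned}
B(g)&\ge\mathrm{RE}\big(p(g+d)\,\|\,p(g)e^d\big),\\
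G(g)&\ge\mathrm{RE}\big(p'(g+d)\,\|\,p(g)e^d\big),\\
P(g)&\ge\mathrm{RE}\big(p'(g)\,\|\,p(g)\big).
\end{aligned}\tag{8}$$
In particular, $B$, $G$ and $P$ are nonnegative.

If $s>0$, then $|e^{d_i/2}-1|\ge|d_i|(1-e^{-s/2})/s$ for every $i$. Since $c\ge0$, it follows that
$$\beta\ge(1-e^{-s/2})^2\ge\min\{s,1\}^2/7.\tag{9}$$

Finally, put $\tau=\langle g,d\rangle$ and $R=e^{\tau-s^2/2}$. Replacing $g$ by $g+d$ adds $s^2$ to $\tau$. The Gaussian change of measure reads
$$\mathrm E\,\Gamma(g+d)=\mathrm E[R\,\Gamma(g)]\tag{10}$$
for any bounded or nonnegative measurable $\Gamma$.

### 3.2. Weak hypotheses with bounded range

We begin with a special case, in which the argument is short and nothing is lost in the exponent. It corresponds to the bound $m\prod_t\sqrt{1-r_t^2}$ of Freund and Schapire (1997).

**THEOREM 2** *Suppose each $h_t$ has range $[-1,+1]$. Let $r_t=\sum_iD_t(i)y_ih_t(x_i)$ and take $\alpha_t=\operatorname{sign}(r_t)$. For every $k>0$, the number of training mistakes is at most*
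$$\left(e^{3/2}(m+k)\prod_{t=1}^T\sqrt{1-\min\Big\{r_t^2,\frac2{7k+2}\Big\}}\;-\;k\right)_+.$$

**Proof:** Let $r^2$ be the minimum appearing in the $t$-th factor. By Eq. (6), it suffices to show that $\Delta\ge-\frac12\ln(1-r^2)$.

Put $\rho(g)=\langle p(g),u\rangle_+$. For $\alpha\ge0$, apply Eq. (3) with $a=-\alpha u-\ln\langle p(g),e^{-\alpha u}\rangle$ to the last line of Eq. (8). As $\langle p'(g),u\rangle\le0$, this gives
$$P(g)\ge-\ln\langle p(g),e^{-\alpha u}\rangle.$$
Using $e^{-\alpha u}\le\cosh\alpha-u\sinh\alpha$ and optimizing over $\alpha\ge0$, we get $P(g)\ge-\frac12\ln(1-\rho(g)^2)$.

By Cauchy–Schwarz,
$$r^2\le(\mathrm E\rho)^2\le\mathrm E[R\rho^2]\,\mathrm E[1/R]=e^{s^2}\mathrm E[R\rho^2].$$
Eq. (10) and Jensen's inequality now give
$$\mathrm E\,P(g+d)\ge-\tfrac12\ln(1-r^2e^{-s^2})\ge-\tfrac12\ln(1-r^2)-\frac{r^2\min\{s,1\}^2}{2(1-r^2)}.$$
Since $r^2/(1-r^2)\le2/(7k)$, Eq. (9) shows that the last fraction is at most $\beta/k$. Eq. (7) completes the proof. ■

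### 3.3. Weak hypotheses with arbitrary range

For general $u$, the gain can be linear in the correlation, so the Cauchy–Schwarz step is unavailable. Eq. (10) then loses too much where $R$ is small. In that region we use the second line of Eq. (8) instead, and show that the error it introduces is negligible there.

**Proof of Lemma 2:** Put $\delta=(k\eta)^{1/4}$. We may assume that $\Delta\le\eta$. Since $\Delta\ge0$, by enlarging $C$ we may also assume that $\delta$ is below a small absolute constant. Eqs. (7) and (9) give
$$\mathrm EB\le\eta,\qquad\beta\le k\eta,\qquad s\le\sqrt7\,\delta^2\le1.\tag{11}$$
In particular, $|e^{d_i}-1|\le2s$ for all $i$.

*Step 1: normalizing the hypothesis.* Let $Z(u)=\langle D,e^{-u}\rangle$. Halve $u$ as long as doing so strictly decreases $Z(u)$. This leaves $K'$ unchanged, and the process stops because $Z(u)\to1$ as $u\to0$. Now $b=1-e^{-u/2}$ satisfies
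$$\langle D,b^2\rangle=1-2Z(u/2)+Z(u)\le1-Z(u).$$

Let $v^0=1-e^{-u}=b(2-b)$. Considering the cases $|b_i|\le1$ and $b_i<-1$ shows that $\min\{(v^0)^2,|v^0|\}\le9b^2$. Put $v=\lambda v^0$, where $\lambda=\eta/(1-Z(u))\le1$, and put $\phi=\max\{v,-1\}$. Then $|\phi|\le1$, and both $\phi^2$ and $\phi-v$ lie between $0$ and $\min\{v^2,|v|\}\le9\lambda b^2$. Therefore
$$\langle D,v\rangle=\eta,\qquad\langle D,\phi^2\rangle\le9\eta,\qquad\langle D,\phi-v\rangle\le9\eta.\tag{12}$$

For $p'\in K'$ and $q\ge0$, Eq. (3) with $a=-u$ gives $\mathrm{RE}(p'\|q)\ge\langle q,v^0\rangle$. Since also $\mathrm{RE}\ge0$, we have $\mathrm{RE}(p'\|q)\ge\langle q,v\rangle_+$.

Define
$$X(g)=\langle p(g),v\rangle,\qquad Y(g)=\langle p(g),\phi\rangle,\qquad\Lambda(g)=\langle p(g),\phi(e^d-1)\rangle.$$
The last two lines of Eq. (8) yield
$$X(g+d)_+\le G(g),\qquad X(g)_+\le G(g)+|\Lambda(g)|+2s\big(Y(g)-X(g)\big).\tag{13}$$
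Let $Q=\mathrm E\,X_+$. By Eq. (12), $Q\ge\eta$ and $\mathrm E|Y|\le\mathrm E|X|+9\eta=O(Q)$.

*Step 2: combining the two bounds.* Let $\mu(z)$ equal $0$ for $z\le-\delta$, equal $1$ for $z\ge0$, and be linear in between. Where $\mu(\tau)>0$, we have $R\ge e^{-\delta-s^2/2}$. So Eq. (10) and the first inequality of Eq. (13) give
$$\mathrm E[\mu(\tau)X_+]\le e^{\delta+s^2/2}\,\mathrm E[\mu(\tau+s^2)G].$$
The second inequality of Eq. (13) gives
$$\mathrm E[(1-\mu(\tau))X_+]\le\mathrm E[(1-\mu(\tau))G]+A+18s\eta,\qquad A=\mathrm E\big[(1-\mu(\tau))|\Lambda|\big].$$
Add these, using $\mu(\tau+s^2)-\mu(\tau)\le s^2/\delta$ and $\mathrm EG\le\Delta$. We obtain
$$Q\le(1+O(\delta))\Delta+A+O(\delta^2\eta).\tag{14}$$
It remains to prove that $A=O(\delta Q)$. This is trivial if $s=0$, so assume $s>0$.

*Step 3: two estimates for $\Lambda$.* Let $\chi$ be any vector with $|\chi|\le|\phi|$. Write $\tilde p=p(g+d)$ and $q=p(g)e^d$. Coordinatewise,
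$$|\tilde p-q|\le(\sqrt{\tilde p}-\sqrt q)^2+2\sqrt q\,|\sqrt{\tilde p}-\sqrt q|.$$
By Eqs. (3) and (8) and Cauchy–Schwarz,
$$|\langle\tilde p-q,\chi\rangle|\le B+2\sqrt{B\langle q,\phi^2\rangle}\le2B+\langle q,\phi^2\rangle.$$
Taking expectations and using Eqs. (11) and (12), we get
$$\mathrm E\big|\langle p(g+d)-p(g)e^d,\chi\rangle\big|=O(\eta).\tag{15}$$

First take $\chi=\phi$. Eq. (15) becomes $\mathrm E|Y(g+d)-Y(g)-\Lambda(g)|=O(\eta)$. By Eq. (10),
$$\mathrm E\big[|Y(g+d)|\,\mathbf 1_{\tau\le s}\big]=\mathrm E\big[R\,|Y(g)|\,\mathbf 1_{\tau\le s+s^2}\big]\le e^2\,\mathrm E|Y|.$$
Consequently,
$$\mathrm E\big[|\Lambda|\,\mathbf 1_{\tau\le s}\big]=O(Q).\tag{16}$$

Next take $\chi=\phi(e^d-1)/(2s)$. Eq. (15) gives
$$\mathrm E|\Lambda(g+d)-\Lambda(g)|\le O(s\eta)+\langle D,|\phi|(e^d-1)^2\rangle.$$
By Eqs. (5) and (12),
$$D(i)|\phi_i|=\sqrt{D(i)}\sqrt{D(i)\phi_i^2}\le3e^{c_i/2}\sqrt{\eta/k}.$$
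Also $(e^{d_i}-1)^2=O((e^{d_i/2}-1)^2)$, because $s\le1$. So the last inner product is $O(\beta\sqrt{\eta/k})=O(\delta^2\eta)$, and
$$\mathrm E|\Lambda(g+d)-\Lambda(g)|=O(\delta^2\eta).\tag{17}$$

*Step 4: bounding $A$.* Let $\nu(z)$ equal $1$ for $z\le0$, equal $0$ for $z\ge s$, and be linear in between. By Eqs. (17) and (10),
$$\begin{aligned}
\mathrm E\big[\nu(\tau+s^2)|\Lambda(g)|\big]&\le\mathrm E\big[\nu(\tau+s^2)|\Lambda(g+d)|\big]+O(\delta^2\eta)\\
&=\mathrm E\big[\nu(\tau)R\,|\Lambda(g)|\big]+O(\delta^2\eta).
\end{aligned}$$
The function $\nu$ is $(1/s)$-Lipschitz and $R\le e^\tau$. Hence, pointwise,
$$\nu(\tau+s^2)-\nu(\tau)R\;\ge\;(1-e^\tau)_+-3s\,\mathbf 1_{\tau\le s}\;\ge\;\frac\delta2(1-\mu(\tau))-3s\,\mathbf 1_{\tau\le s}.$$
Multiply by $|\Lambda|$, take expectations, and apply Eq. (16). This gives
$$\frac\delta2A\le O(sQ)+O(\delta^2\eta)=O(\delta^2Q).$$
Thus $A=O(\delta Q)$, and Eq. (14) yields $\Delta\ge(1-O(\delta))Q\ge(1-O(\delta))\eta$. ■

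## 4. The Number of Rounds

### 4.1. Confidence-rated weak learners

Call a weak learner *$\eta$-good* if it answers every distribution $D$ with a real-valued $h$ satisfying $\sum_iD(i)e^{-y_ih(x_i)}\le1-\eta$. Let $N(m,\eta)$ be the least number of calls with which some booster is guaranteed to find a linear combination with no mistakes, for every sample of size $m$ and every $\eta$-good learner. In the lower bounds we take the instances to be distinct, so the values $h(x_i)$ can be assigned freely.

**THEOREM 3** *Let $0<\eta\le1/2$ and $L=\ln(1+\eta m)$. Then*
$$L\;\le\;N(m,\eta)\ln\frac1{1-\eta}\;\le\;L+4\ln(2+L)+O(1).$$
*Moreover, against any booster, some $\eta$-good learner forces at least*
$$(m+1/\eta)(1-\eta)^T-1/\eta\tag{18}$$
*mistakes after $T$ rounds.*

**Proof:** For the upper bound, set $\varepsilon=1/(2+L)$, $k=\kappa\varepsilon^4/\eta$ and $\alpha_t=1$. If $k\ge1$, Theorem 1 gives no mistakes once
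$$(1-\varepsilon)T\ln\frac1{1-\eta}\ge\frac32+\ln(1+m/k).$$
The right side is at most $L+4\ln(2+L)+O(1)$. Dividing by $1-\varepsilon$ and rounding $T$ up add only $O(1)$. If $k<1$, then $\ln m\le L+\ln(1/\eta)\le L+4\ln(2+L)+O(1)$, and the bound of Schapire and Singer for AdaBoost suffices.

The lower bound follows the familiar hard case for greedy set cover. The learner maintains a set $U$ of examples, initially all of them. Suppose $n=|U|>0$. Given $D$, the learner removes the $\lfloor\eta n\rfloor+1$ heaviest members of $U$. The examples now outside $U$ have total weight greater than $\eta$. The learner returns $h(x_i)=0$ on $U$ and $h(x_i)=\alpha y_i$ elsewhere, with $\alpha$ large enough that the loss is at most $1-\eta$.

The new size $n'$ of $U$ satisfies $n'+1/\eta\ge(1-\eta)(n+1/\eta)$, and this remains true once $U$ is empty. Every linear combination of the hypotheses vanishes on $U$, which proves Eq. (18). That expression is positive unless $T\ln\frac1{1-\eta}\ge L$. ■

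Eq. (18) has the same form as the bound of Theorem 1, and shows that the subtracted term cannot exceed order $1/\eta$. The convention on ties is inessential here. If the learner removes pairs of oppositely labeled examples, any combining rule errs on one member of each remaining pair.

Some change to AdaBoost is necessary for the improvement.

**PROPOSITION 1** *Let $m\ge5$ and $0<\eta\le1/2$. For some $\eta$-good learner, AdaBoost with each $\alpha_t$ chosen to minimize $Z_t$ still makes a mistake after $T$ rounds whenever $m(1-\eta)^T\ge2$.*

**Proof:** All hypotheses vanish on $x_1$. Let $W$ be the current exponential loss on the other examples, and let $q$ be AdaBoost's distribution conditioned on them. Define $W'$ by $W'+1=(1-\eta)(W+1)$. As long as $W'\ge1$, the number $\omega=\ln(W/W')$ lies in $(0,\ln3]$. Since $\min_iq_i\le1/4$, by continuity some positive distribution $q'$ on examples $2,\ldots,m$ has $\mathrm{RE}(q'\|q)=\omega$.

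Return the hypothesis with $y_ih(x_i)=\omega+\ln(q_i/q_i')$ for $i\ge2$. With $\alpha_t=1$, the loss on these examples becomes $W'$, so $Z_t=1-\eta$. Their conditional distribution becomes $q'$. Since $\sum_iq_i'y_ih(x_i)=0$, the choice $\alpha_t=1$ minimizes $Z_t$. The total loss after $t$ rounds is $m(1-\eta)^t$, so the construction continues while this is at least $2$. ■

### 4.2. Binary weak learners

Define $N_\pm(m,r)$ in the same way as $N(m,\eta)$, but for learners that return a $\{-1,+1\}$-valued $h$ with $\sum_iD(i)y_ih(x_i)\ge r$.

**THEOREM 4** *Let $0<r\le1/2$ and $L=\ln(1+r^2m)$. Then*
$$L-\tfrac52\ln(1+L)-O(1)\;\le\;N_\pm(m,r)\ln\frac1{\sqrt{1-r^2}}\;\le\;L+4.$$

**Proof:** Apply Theorem 2 with $k=2(1-r^2)/(7r^2)\ge3/(14r^2)$. No mistakes remain once
$$T\ln\frac1{\sqrt{1-r^2}}\ge\frac32+L+\ln\frac{14}3.$$
Rounding $T$ up gives the upper bound. The lower bound is proved in Appendix A. ■

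Thus $N_\pm(m,r)=(2+o(1))\ln(r^2m)/r^2$ as $r\to0$ and $r^2m\to\infty$. The guarantees for AdaBoost and boost-by-majority are both $(2+o(1))(\ln m)/r^2$ in this limit.

### 4.3. Boosting without knowing $\eta$

AdaBoost needs no advance knowledge of the weak learner's quality. We can retain this feature by letting $k$ grow with time.

**THEOREM 5** *Let $\ell=\ln(3m)$. Run Figure 1 using $k_t=\kappa_0t/\ell^5$ on round $t$, where $\kappa_0$ is a small enough absolute constant. For every $0<\eta<1$, if all $Z_t\le1-\eta$, then the algorithm stops with no mistakes within*
$$\frac{\ln(1+\eta m)+5\ln\ell+O(1)}{\eta}$$
*rounds.*

**Proof:** Write $\Phi_k$ for the potential with parameter $k$, and put $\Psi_k=\Phi_k-\ln k+1$. By Lemma 1,
$$0\le\Psi_k(K)\le\tfrac32+\ln(1+m/k)$$
for nonempty $K$.

We claim that $\Psi_k(K)$ is nonincreasing in $k$. As a function of $\lambda=1/k$, the potential is a maximum of affine functions, and hence convex. By Eq. (5), at each $\lambda$ it has the subgradient
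$$-\|e^{c/2}-1\|^2\ge-\sum_i(e^{c_i}-e^{c_i/2})=-1/\lambda.$$
So $\Phi_{1/\lambda}(K)+\ln\lambda$ is nondecreasing in $\lambda$, as claimed.

At the start of round $t_0=\lceil1/\eta\rceil$, the value of $\Psi$ is at most
$$V=\ln(1+\eta m)+5\ln\ell+\ln(1/\kappa_0)+\tfrac32\le(8+\ln(1/\kappa_0))\,\ell.$$
For $t\le t_0+2V/\eta+1$, we have $k_t\eta\le\kappa_0(3+2V)/\ell^5\le(2C\ell)^{-4}$, provided $\kappa_0$ is small enough. By Lemma 2, each such round either empties the set or lowers $\Psi$ by at least $\eta(1-1/(2\ell))$. Increasing $k$ between rounds does not raise $\Psi$. The set is therefore empty within $V(1+1/\ell)/\eta+1$ further rounds. ■

## 5. Margins and Multi-label Problems

The proof of Theorem 1 treats the $u_t$ as arbitrary vectors, and bounds the number of indices $i$ with $\sum_ta_tu_t(i)\le0$. Two extensions follow.

For margins, fix $\theta$, take $\alpha_t\ge0$, and run the algorithm with $u_t(i)=\alpha_t(y_ih_t(x_i)-\theta)$. Theorem 1 then bounds the number of examples with $y_if(x_i)\le\theta\sum_ta_t\alpha_t$, with each $Z_t$ multiplied by $e^{\alpha_t\theta}$.

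For multi-label data with label set $\mathcal Y$, Schapire and Singer reduce Hamming loss to a binary problem on the $m|\mathcal Y|$ example–label pairs. Applying Figure 1 to this problem gives Theorems 1, 2 and 5 for the number of misclassified pairs, with $m|\mathcal Y|$ in place of $m$.

## 6. Concluding Remarks

The product $\prod_tZ_t$ gives the correct worst-case rate at which training mistakes decay, but it overestimates the time at which they disappear. The right threshold is governed by $\ln(1+\eta m)$, with leading constant one.

Two questions remain. Our upper and lower bounds on the normalized number of rounds differ by an additive $O(\ln(2+L))$, and we do not know the true second-order term. Also, a round of our algorithm is much more expensive than a round of AdaBoost. By Eq. (1), finding a center is a concave maximization in the variables $e^{c_i}$, and one sample of its gradient requires one totally corrective fit. We have not analyzed the running time or tested the method experimentally. It would be useful to have a simple update with the same guarantee.

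## Appendix A. The Lower Bound for Binary Weak Learners

Here we finish the proof of Theorem 4. Random hypotheses are a standard source of such lower bounds (Freund, 1995; Klein & Young, 1999). We must keep the exponent exact while allowing every linear combination.

Let $\zeta=-\frac12\ln(1-r^2)$, so that $r^2/2\le\zeta\le r^2$. For a large constant $C_0$, let $T$ be the largest integer with
$$T\zeta\le L-\tfrac52\ln(1+L)-C_0.$$
We may assume that the right side is at least $1$, since otherwise there is nothing to prove. Then $L\ge C_0$ and $1/(2r^2)\le T\le2L/r^2\le m$.

Consider an $m\times T$ matrix of independent $\pm1$ entries with mean $r$. Call it *separable* if some $a\in\mathbb R^T$ has positive inner product with every row. We first show that this has probability less than $12^{-T}$.

A row equals $z\in\{-1,+1\}^T$ with probability
$$\pi(z)=2^{-T}e^{-T\zeta}\exp\Big(\alpha\sum_tz_t\Big),\qquad\alpha=\operatorname{artanh}r<1.$$
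For every $a$, the set $\{z:\langle a,z\rangle\le0\}$ contains at least one member of each pair $z,-z$. Its probability is therefore at least
$$\sigma=\tfrac12\sum_z\min\{\pi(z),\pi(-z)\}=\tfrac12e^{-T\zeta}\,\mathrm E\,e^{-\alpha|S|},$$
where $S$ is a sum of $T$ independent unbiased signs. The usual estimate for central binomial probabilities gives $\Pr[|S|\le1/\alpha]=\Omega(1/(1+\alpha\sqrt T))=\Omega(L^{-1/2})$. Since $me^{-L}\ge1/(2r^2)$, it follows that
$$\sigma m=\Omega(e^{C_0}L^2/r^2).$$

We use the following bound of Blumer, Ehrenfeucht, Haussler and Warmuth (1989). For a family of sets of VC-dimension at most $T$, and $m\ge\max\{T,8/\epsilon\}$, the probability that $m$ independent points all miss some member of probability greater than $\epsilon$ is at most $2(2em/T)^T2^{-\epsilon m/2}$. Apply this to homogeneous halfspaces with $\epsilon=\sigma/2$. Since $T\ln(24em/T)=O(L^2/r^2)$, the probability of separability is less than $12^{-T}$ when $C_0$ is large.

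Next, fix any distribution $D$, and let $u$ be a random column. Each entry has kurtosis $(1+3r^2)/(1-r^2)\le3$. The centered variable $W=\langle D,u\rangle-r$ therefore satisfies $\mathrm EW^4\le3(\mathrm EW^2)^2$. Hölder's inequality gives $(\mathrm E|W|)^2\ge\mathrm EW^2/3$. Hence
$$\Pr[W>0]\ge\frac{(\mathrm EW_+)^2}{\mathrm EW^2}=\frac{(\mathrm E|W|)^2}{4\,\mathrm EW^2}\ge\frac1{12}.$$

The weak learner now fixes the columns one at a time. Let $q_t$ be the conditional probability of separability given the first $t$ columns. On receiving $D_t$, the learner picks a column $u$ with $\langle D_t,u\rangle\ge r$ and $q_t\le12q_{t-1}$. Such a column exists by averaging over the event just considered. It returns the hypothesis with $h_t(x_i)=y_iu(i)$.

After $T$ rounds, $q_T\le12^Tq_0<1$. The matrix is now fully determined, so $q_T=0$. Every linear combination of $h_1,\ldots,h_T$ therefore makes a mistake, and $N_\pm(m,r)\ge T+1$. ■
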